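# On Near-Linear Algorithms for Optimal Array Decomposition and Applications in Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following problem OAD(k,n).

> An array of $n$ elements and $m$ block types are given, with a loss for each element under each type. Cut the array into at most $k$ blocks and choose their types so that the total loss is minimum.

Birkendorf introduced this problem as the general form of the search for $k$ maximal subarrays and solved it in time $O(m^2kn)$. His scheme can be implemented in time $O(mkn)$, and the subarray problem, which has two types, is now known to need only linear time.

We remove the factor $k$ for more than two types. For bounded integer losses, a deterministic algorithm computes the exact optimum for all $k$ simultaneously in time $O(m^\omega n\log^2 n\log\log n)$, where $\omega\le3$ is an exponent for matrix multiplication. Thus minimum disagreement for $k$ labeled intervals takes near-linear time for every fixed number of classes. We also obtain expected times that are linear in $m$ and polynomially sublinear in $k$: $\tilde O(mnk^{0.77})$ for bounded integer losses, and $O(mnk^{1-\varepsilon})$ for arbitrary real losses. Finally, with real losses and three types, computing the optima for all $k$ has the same exponent as $(\min,+)$-convolution.

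## 1 Introduction

The *Optimal Array Decomposition* problem OAD(k,n) of Birkendorf [7] is the following.

> Given an array $(a_1,\dots,a_n)$, a set $T$ of $m$ types, losses $\ell(t,a_p)$, and a number $k\le n$, find a word $x\in T^n$ consisting of at most $k$ constant blocks that minimizes $\sum_p\ell(x_p,a_p)$.

For example, let the array be a sorted sample, let the types be classes, and let the loss count misclassifications. A solution is then a best hypothesis made of $k$ labeled intervals. A learner who must also choose $k$ needs the optimal loss for every $k$ [16].

Birkendorf first finds $k$ disjoint subarrays of maximum sum in time $O(kn)$. He then extends this to OAD, with time $O(m^2kn)$ [7, Theorem 6]. The subarray problem is the case of two types, with a boundary condition. It has been settled by the $O(n)$ algorithms of Bengtsson and Chen [6] and of Gawrychowski and Nicholson [14].

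Our subject is the general theorem. One factor $m$ is saved by computing the minimum over types in Birkendorf's recurrence only once. The resulting $O(mkn)$ is the best stated bound we know of, and the product $kn$ also occurs in the related work on multisplitting [13] and on decoding with $k$ segments [18]. A further baseline follows from newer tools. For bounded integer losses, inserting the monotone convolution algorithm of Chi, Duan, Xie and Zhang [12] into the tree of [7, Section 5] gives expected time $\tilde O(m^3n^{3/2})$. We improve both bounds.

The sections contain the following results.

In Section 2, we prove the main result, Theorem 6. Let the losses be integers, and let $\Phi$ be the difference between the optimal losses for one block and for $n$ blocks. The algorithm TREE finds the optimal losses for all $k$ in deterministic time $\tilde O(m^\omega(n+\Phi))$. For losses in $\{0,\dots,W\}$ we have $\Phi\le Wn$. For fixed $m$ and $W$, the time is therefore optimal up to logarithmic factors.

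In Section 3, we treat large $m$ and real losses. We obtain the expected times $\tilde O(mnk^{0.77})$ for bounded integer losses and $O(mnk^{1-\varepsilon})$ for real losses. The second bound uses the recent subcubic $(\min,+)$-product of Alman and Vassilevska Williams [2]. Its absolute constant $\varepsilon>0$ is very small.

In Section 4, we apply these results to agnostic learning of labeled intervals and of piecewise constant functions.

In Section 5, we encode $(\min,+)$-convolution with three types. Hence the dependence on $\Phi$ in the main result cannot be removed without a near-linear algorithm for that problem.

For integer inputs we use a word RAM whose words hold $m$, $n$ and any single loss. For real inputs we use the real RAM. The notation $\tilde O$ hides polylogarithmic factors. We fix any constant $\omega\in(2,3]$ such that a recursive bilinear algorithm with rational coefficients multiplies $m\times m$ matrices in $O(m^\omega)$ operations. Every $\omega>9/4$ qualifies by [17], because the exponent depends only on the characteristic of the field [10]. For fixed $m$, the schoolbook method suffices.

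## 2 The Algorithm TREE

The algorithm merges tables of optimal losses along a binary tree, as in [4] and [7, Section 5]. Our main observation is that each table lies between a convex function and a copy of that function shifted by a constant number of places. The shift does not depend on $m$ or on the losses. We use it to perform each merge in near-linear time.

Write $\ell_p(t)=\ell(t,a_p)$. After subtracting a constant at each position, we may assume that $\min_t\ell_p(t)=0$. Let $I$ be an interval of positions. A word $x\in T^I$ has loss $\ell(x)=\sum_{p\in I}\ell_p(x_p)$. Let $\mathrm{sw}(x)$ be its number of *switches*, that is, of adjacent pairs of different letters. Put

$$f_I(i)=\min\{\ell(x): x\in T^I,\ \mathrm{sw}(x)\le i\},\qquad \Phi(I)=f_I(0).$$

The optimum of OAD(k,n) is $f_{[1,n]}(k-1)$, and $\Phi=\Phi([1,n])$. For adjacent intervals $I,J$, restricting a constant word to $I$ and to $J$ shows that

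$$\Phi(I)+\Phi(J)\le\Phi(I\cup J).\tag{1}$$

Let $g_I$ be the lower convex hull of the points $(i,f_I(i))$, $0\le i\le|I|$, continued by zero to the right. It is convex, nonincreasing and nonnegative, and $g_I(0)=\Phi(I)$. Both $f_I$ and $g_I$ are taken to be $+\infty$ at negative arguments.

The first lemma crosses two solutions that are optimal for the same Lagrange multiplier. This device is familiar from $k$-link paths in Monge graphs [1], where it gives exact convexity. Here the crossing can create two additional switches.

**Lemma 1.** *For all $i\ge0$, we have $g_I(i)\le f_I(i)\le g_I(i-3)$.*

*Proof.* We omit the subscript and show $f(i+3)\le g(i)$ for $i\ge0$. Both sides vanish if $i\ge|I|$. Otherwise, let $i_1\le i<i_2$ be consecutive vertices of the hull, and let $-\lambda\le0$ be the slope between them. Put $\mu=g(i)+\lambda i$. Then $f(j)+\lambda j\ge\mu$ for all $j$, with equality at $i_1$ and $i_2$. In particular,

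$$\ell(z)+\lambda\,\mathrm{sw}(z)\ge\mu\quad\text{for every }z\in T^I.\tag{2}$$

Let $x$ attain $f(i_1)$ and let $y$ attain $f(i_2)$. If $\mathrm{sw}(y)\le i+3$, then $f(i+3)\le f(i_2)=g(i_2)\le g(i)$.

Otherwise, turn $x$ into $y$ by replacing its letters from left to right. Each replacement changes the number of switches by at most two. So some intermediate word $z$, a prefix of $y$ followed by a suffix of $x$, has $\mathrm{sw}(z)\in\{i+2,i+3\}$. Let $z'$ consist of the unused prefix of $x$ and the unused suffix of $y$. Then

$$\ell(z)+\ell(z')=f(i_1)+f(i_2),\qquad \mathrm{sw}(z)+\mathrm{sw}(z')\le i_1+i_2+2.$$

Applying (2) to $z'$ gives $\ell(z)+\lambda\,\mathrm{sw}(z)\le\mu+2\lambda$. Hence $f(i+3)\le\ell(z)\le\mu-\lambda i=g(i)$. ∎

To join intervals, we attach a letter of no loss at each end. For $s,t\in T$, define

$$F_I(s,i,t)=\min\{\ell(x):x\in T^I,\ \mathrm{sw}(sxt)\le i\},$$

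where $\min\emptyset=\infty$. We have $f_I(i)=\min_{s,t}F_I(s,i,t)$. Since $F_I(s,i,t)=0$ for $i\ge|I|+1$, only the indices $i\le|I|+1$ are stored.

**Lemma 2.**

1. *$g_I(i)\le F_I(s,i,t)\le f_I(i-2)\le g_I(i-5)$.*
2. *If $J$ immediately follows $I$, then*
$$F_{I\cup J}(s,\kappa,t)=\min_{r\in T,\ i+j=\kappa}\big(F_I(s,i,r)+F_J(r,j,t)\big).\tag{3}$$

*Proof.* Part 1 follows from Lemma 1 and $\mathrm{sw}(x)\le\mathrm{sw}(sxt)\le\mathrm{sw}(x)+2$. For part 2, observe that $\mathrm{sw}(sxyt)\le\mathrm{sw}(sxr)+\mathrm{sw}(ryt)$ for every $r$, with equality when $r$ is the last letter of $x$. ∎

For the rest of this section, the losses are integers. We evaluate (3) by following the idea of Bringmann and Cassis [9], which builds on Bateni et al. [5]: near-convex sequences can be convolved piece by piece, with few possible sums in each piece. Their theorem concerns scalar sequences with a uniform additive distance from convexity. We give a direct argument for matrices, in which the distance may vary with the slope.

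The basic step is the usual encoding of small integers as exponents (see [3]), with the exponents reduced by a modulus as in [12]. Put $\mathsf M(D)=D\log D\log\log D$, where all logarithms are taken to be at least 1. We fix a prime of size $O(mn)$ that exceeds $22m(n+2)$ and the denominators used by the matrix multiplication algorithm. A sieve finds it in time $O(mn\log\log(mn))$.

**Lemma 3.** *Suppose that some finite entries of $F_I$ and $F_J$ are marked. In each table, let the indices of the marked entries lie in a given interval of at most $w\le22(n+2)$ integers. Suppose that, for each $\kappa$, we know $Q$ consecutive integers containing all sums of two marked entries that occur in (3). Then all minima in (3), restricted to marked entries, can be computed in time $O(m^\omega\mathsf M(wQ))$.*

*Proof.* Let the two intervals start at $i_0$ and $j_0$. Form the $m\times m$ matrix of polynomials

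$$P_I[s,r]=\sum_{i:\ F_I(s,i,r)\text{ marked}} z^{\,i-i_0}\,y^{\,F_I(s,i,r)\bmod Q},$$

and form $P_J$ in the same way. The coefficient of $z^{\kappa-i_0-j_0}y^e$ in $(P_IP_J)[s,t]$ counts the marked pairs in (3) whose residues add up to $e$. It is at most $mw$, so it can be computed modulo our prime. By hypothesis, $\kappa$ and $e\bmod Q$ determine the sum of such a pair. A scan of the nonzero coefficients therefore gives the minima.

Substituting $z=y^{2Q}$ leaves one product of univariate polynomials of degree $D=O(wQ)$ over a matrix ring. Cantor and Kaltofen [11] compute such a product with $O(\mathsf M(D))$ ring operations over any ring, commutative or not. Each operation costs $O(m^\omega)$. ∎

We next choose the pieces. Let $H$ be a convex, nonincreasing function on the nonnegative integers that vanishes from $L$ on. Let $Z\le L$ be its first zero. For $\lambda>0$, put

$$\mu_H(\lambda)=\min_{v\ge0}\big(H(v)+\lambda v\big),\qquad H^\lambda(v)=H(v)+\lambda v-\mu_H(\lambda).$$

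For $0\le u<Z$, define

$$\lambda_u=H(u)-H(u+1)>0,\qquad C_u=\{v\ge0:H^{\lambda_u}(v)\le\lambda_u\}.$$

The function $H^{\lambda_u}$ is convex and nonnegative, and it vanishes at $u$ and $u+1$. Thus $C_u$ is an interval of integers containing these two points.

**Lemma 4.**

1. *For each $u$, fewer than $22|C_u|$ integers $v\ge0$ satisfy $H^{\lambda_u}(v)\le11\lambda_u$.*
2. *With $O(L\log L)$ arithmetic operations, one can find a set $U$ such that the intervals $C_u$, $u\in U$, cover $\{0,\dots,Z-1\}$ and*
$$\sum_{u\in U}(1+\lambda_u)|C_u|\le2(L+2)+6H(0).$$

*Proof.* Write $\lambda=\lambda_u$, $C_u=[v_1,v_2]$ and $w=|C_u|$.

We have $H^\lambda(u)=0$ and $H^\lambda(u+w)>\lambda$. Convexity gives $H^\lambda(u+d)>11\lambda$ for $d\ge11w$. The same holds for $u-d$ whenever this is nonnegative. This proves part 1.

Since $H^\lambda(Z+2)=H^\lambda(Z)+2\lambda>\lambda$, we have $C_u\subseteq[0,Z+1]$. Compute all $C_u$ by binary search, and select a cover with the fewest intervals by the usual greedy scan. If three intervals share a point, one is contained in the union of the other two. So each integer lies in at most two selected intervals, and $\sum_{u\in U}|C_u|\le2(L+2)$.

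Moreover,

$$H(v_1)-H(v_2)=\lambda(w-1)+H^\lambda(v_1)-H^\lambda(v_2)\ge\lambda(w-2).$$

Also $H(v_1)-H(v_2)\ge H(u)-H(u+1)=\lambda$. Together these give $\lambda w\le3(H(v_1)-H(v_2))$. Each step from $v$ to $v+1$ lies in at most two selected intervals, and the total decrease of $H$ is $H(0)$. Hence $\sum_{u\in U}\lambda_u|C_u|\le6H(0)$. ∎

**Lemma 5.** *Let $J$ immediately follow $I$, and let $K=I\cup J$. Given $F_I$ and $F_J$, the table $F_K$ can be computed in time $O\big(m^\omega\mathsf M(|K|+\Phi(K))\big)$.*

*Proof.* Put $L=|K|$. Compute the hulls $g=g_I$ and $h=g_J$ from the tables, and let

$$H(v)=\min_{i+j=v}\big(g(i)+h(j)\big).$$

The successive differences of $H$ are obtained by merging the sorted differences of $g$ and $h$. So $H$ is convex and nonincreasing, and it vanishes from $L$ on. By (1), $H(0)\le\Phi(K)$. These computations take time $O(m^2L)$. The values and slopes are rationals with denominators at most $L^2$, so exact arithmetic on them takes constant time.

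By Lemma 2,

$$F_K(s,\kappa,t)\le H(\kappa-10)\qquad(\kappa\ge10).\tag{4}$$

Let $Z$ be the first zero of $H$. We distinguish four ranges of $\kappa$.

*Range $\kappa\le1$.* One of $i,j$ in (3) is zero. A finite term therefore has $r=s$ or $r=t$, and direct evaluation takes total time $O(m^2)$. This also gives $\Phi(K)$.

*Range $2\le\kappa\le9$.* Here $F_K(s,\kappa,t)\le\Phi(K)$ by Lemma 2. Mark all entries of index at most 9 and value at most $\Phi(K)$. Entries are nonnegative, so every minimizing pair is marked. Apply Lemma 3 with $w=10$ and $Q=2\Phi(K)+1$.

*Range $\kappa\ge Z+10$.* All values are zero by (4).

*Range $10\le\kappa<Z+10$.* Take the set $U$ of Lemma 4. For each $u\in U$, we compute all values with $\kappa-10\in C_u$ as follows.

Write $\lambda=\lambda_u$, $\mu_g=\mu_g(\lambda)$ and $\mu_h=\mu_h(\lambda)$. The definition of $H$ gives $\mu_H(\lambda)=\mu_g+\mu_h$. Define the *excess* of an entry of $F_I$ or $F_J$ to be

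$$F_I(s,i,r)+\lambda i-\mu_g\qquad\text{or}\qquad F_J(r,j,t)+\lambda j-\mu_h,$$

respectively. By Lemma 2, these numbers are at least $g^\lambda(i)\ge0$ and $h^\lambda(j)\ge0$, respectively. Mark the entries of excess at most $11\lambda$. This marking has three properties.

First, every minimizing pair in (3) with $\kappa-10\in C_u$ is marked. Indeed, by (4) its two excesses add up to

$$F_K(s,\kappa,t)+\lambda\kappa-\mu_H(\lambda)\le H^\lambda(\kappa-10)+10\lambda\le11\lambda.$$

Second, the marked entries of $F_I$ have their indices in the interval $X=\{i\ge0:g^\lambda(i)\le11\lambda\}$. Choose $j^*$ with $h^\lambda(j^*)=0$. Then $H^\lambda(i+j^*)\le g^\lambda(i)$ for all $i$, so Lemma 4 gives $|X|<22|C_u|\le22(n+2)$. The same holds for $F_J$. The numbers $\mu_g,\mu_h$ and the two intervals are found by binary search.

Third, every sum of two marked entries with $i+j=\kappa$ lies in

$$\big[\mu_H(\lambda)-\lambda\kappa,\ \mu_H(\lambda)-\lambda\kappa+22\lambda\big].$$

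This interval contains at most $Q=\lfloor22\lambda\rfloor+1$ integers.

Lemma 3 therefore gives the required values in time $O\big(m^\omega\mathsf M((1+\lambda_u)|C_u|)\big)$. By Lemma 4, the arguments of $\mathsf M$ add up to $O(L+\Phi(K))$ over all $u\in U$. The binary searches take total time $O(L\log L)$. ∎

Fig. 1 shows the complete algorithm.

```
(* PHASE 1: Optimal losses for all k *)
build a balanced binary tree of intervals over the positions 1,...,n;
foreach leaf I = {p} and all s,t in T do
    F_I(s,0,t) ← ℓ_p(s) if s = t, and ∞ otherwise;
    F_I(s,1,t) ← min{ℓ_p(s), ℓ_p(t)};
    F_I(s,2,t) ← 0;
od;
foreach inner node K, from the bottom up, do compute F_K by Lemma 5; od;
for k = 1 to n do
    output min_{s,t} F_[1,n](s,k−1,t) and store a minimizing pair (s,t);
od;

(* PHASE 2: An optimal decomposition for a requested k *)
send (s,k−1,t) to the root, where (s,t) is the pair stored for k;
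an inner node K that receives (s,κ,t):
    κ ← min{κ, |K|+1};  find r,i,j attaining (3);
    send (s,i,r) to the left child and (r,j,t) to the right child;
a leaf {p} that receives (s,κ,t):
    output a letter x_p attaining F_{p}(s,κ,t).
```

**Fig. 1.** The algorithm TREE, for normalized losses.

The intervals on one level of the tree are disjoint. By (1), the numbers $|K|+\Phi(K)$ on a level add up to at most $n+\Phi$. There are $O(\log n)$ levels, so Lemma 5 bounds the time of PHASE 1 by $O(m^\omega\mathsf M(n+\Phi)\log n)$. PHASE 2 is correct by Lemma 2 and spends time $O(m|K|)$ at node $K$. This proves our main result.

**Theorem 6.** *Let the losses be integers, and put $N=n+\Phi$. The optimal losses of OAD(k,n) for all $k=1,\dots,n$ can be computed deterministically in total time*

$$O(m^\omega N\log^2N\log\log N).$$

*Afterwards, an optimal decomposition for any given $k$ can be found in time $O(mn\log n)$. If the losses lie in $\{0,\dots,W\}$, then $N\le(W+1)n$.*

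## 3 Generalizing to Many Types and Real Losses

If $m$ is large compared with $k$, the factor $m^\omega$ outweighs the saving in Theorem 6. In that case, the ordinary dynamic program can be grouped into large matrix products. Write $(A\star B)(i,j)=\min_r(A(i,r)+B(r,j))$. We use three known results.

- **(A)** Let $A,B$ be $b\times b$ integer matrices. Suppose that the entries of $B$ are nonnegative and $O(b)$, and that all its rows, or all its columns, are nondecreasing. Then $A\star B$ can be computed in expected time $\tilde O(b^{(3+\omega)/2})$ [12, Theorems 1.1 and 1.3].
- **(B)** For real $b\times b$ matrices, a Las Vegas algorithm computes $A\star B$ in expected time $O(b^{2.998})$ [2, Theorem 2].
- **(C)** The $(\min,+)$-convolution of two sequences of length $L$ reduces to $O(\sqrt L)$ such products of order $O(\sqrt L)$, with additional time $O(L^{3/2})$ [8]. By (B), it takes expected time $O(L^{1.999})$.

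**Lemma 7.** *Let $0\le\beta<1$, and suppose that products of order $b$ take time $O(b^{3-\beta})$. Then OAD(k,n) can be solved in time*

$$O\big(mkn/\min\{m,k\}^{\beta}\big).$$

*If the losses are integers bounded by a constant, only products of the kind described in (A) are needed.*

*Proof.* Let $b$ be the largest power of two not exceeding $\min\{m,k\}$. Append elements of loss zero until $b$ divides $n$. This preserves the optimum and at most doubles $n$. Put

$$S_t(q)=\sum_{p\le q}\ell_p(t),\qquad C(p,q)=\min_t\big(S_t(q)-S_t(p)\big).$$

For $i,q\ge1$, let $D(i,q)$ be the optimal loss of the first $q$ elements with at most $i$ blocks. Set $D(i,0)=0$ for $i\ge0$, and set $D(0,q)=1+\max_tS_t(n)$ for $q\ge1$. Then

$$D(i,q)=\min_{0\le p<q}\big(D(i-1,p)+C(p,q)\big)\qquad(i,q\ge1).\tag{5}$$

We compute the columns of $D$ in windows $\{u+1,\dots,u+b\}$, for $u=0,b,2b,\dots$. On entering a window, we hold the $k\times m$ matrix

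$$V(i,t)=\min_{p\le u}\big(D(i-1,p)+S_t(u)-S_t(p)\big).$$

For $u=0$ it is zero. For $q$ in the window, put $R(t,q)=S_t(q)-S_t(u)$. We perform four steps.

1. Compute $V\star R$. This is the minimum in (5) over $p\le u$, which we take as the tentative value of $D(i,q)$.
2. Compute $(-R^{\mathsf T})\star R$. This gives $C(p,q)$ for all $p<q$ in the window.
3. Complete the window recursively. To complete a range of $2c$ columns, first complete its left half. Then multiply the $k\times c$ matrix $(D(i-1,p))$ by the $c\times c$ matrix $(C(p,q))$, where $p$ runs over the left half and $q$ over the right half. Use the result to lower the tentative values, and complete the right half.
4. Replace $V(i,t)$ by the smaller of $V(i,t)+R(t,u+b)$ and
$$\min_{u<p\le u+b}\big(D(i-1,p)+R(t,u+b)-R(t,p)\big).$$
These last minima form a product of a $k\times b$ and a $b\times m$ matrix.

When the recursion in step 3 reaches a single column $q$, every $p<q$ has been taken into account with its final value. So this column is correct. Step 4 restores the invariant for $V$.

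Cut each product into square products, padding by repeated rows or columns. Steps 1, 2 and 4 cost $O(mkb^{1-\beta})$. Step 3 costs

$$\sum_{c=1,2,4,\dots,b/2}O\Big(\frac bc\cdot\frac kc\cdot c^{3-\beta}\Big)=O(kb^{2-\beta})=O(mkb^{1-\beta}).$$

There are $n/b$ windows, which gives the stated time.

To recover a solution, start at $(i,q)=(k,n)$. Try $p=q-1,q-2,\dots$ until (5) is attained, and continue at $(i-1,p)$ until position 0 is reached. Each position is tried once, so this costs $O(mn)$.

Finally, suppose that the normalized losses lie in $\{0,\dots,W\}$. The right factors have nonnegative entries, bounded by $Wb$ in steps 1, 2 and 4 and by $2Wc$ in step 3. In steps 1–3 their rows are nondecreasing. In step 4 their columns are nondecreasing once the order of the inner index $p$ is reversed. ∎

For bounded integer losses, put $m_0=k^{2/(\omega+1)}\le k$. If $m\le m_0$, Theorem 6 takes time $\tilde O(mn\,m_0^{\omega-1})$. If $m>m_0$, Lemma 7 and (A) give expected time $\tilde O(mkn/m_0^{(3-\omega)/2})$. These two bounds coincide, and we obtain

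**Theorem 8.** *For integer losses bounded by a constant, and for all $m$ and $k$, the problem OAD(k,n) can be solved in expected time*

$$\tilde O\big(mn\,k^{2(\omega-1)/(\omega+1)}\big).$$

*For $\omega=2.251$, this is $\tilde O(mnk^{0.77})$.*

For real losses and small $m$, we replace Theorem 6 by a direct use of fast convolution in the tree.

**Lemma 9.** *Let $0<\alpha<1$, and suppose that $(\min,+)$-convolutions of length $L$ take time $O(L^{2-\alpha})$. Then OAD(k,n) can be solved in time $O(m^3nk^{1-\alpha})$. The optimal losses for all smaller numbers of blocks are obtained as well.*

*Proof.* Formula (3) consists of $m^3$ convolutions. In them, we represent $\infty$ by a number exceeding the sum of all losses. Cut the array into $\lceil n/k\rceil$ pieces of length at most $k$. A balanced tree computes the table of one piece in time $O(m^3k^{2-\alpha})$, since the costs of its levels form a geometric series.

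Now merge the pieces from left to right, retaining only the indices below $k$. Each merge again costs $O(m^3k^{2-\alpha})$. Backtracking as in Fig. 1 takes time $O(mn\log k)$. ∎

By (B) and (C), we may take $\beta=0.002$ and $\alpha=0.001$. Put $m_0=k^{\alpha/(2+\beta)}$. Use Lemma 9 if $m\le m_0$, and Lemma 7 otherwise. Both cases take expected time $O(mnk^{1-\varepsilon})$ with $\varepsilon=\alpha\beta/(2+\beta)$. We obtain

**Theorem 10.** *There is an absolute constant $\varepsilon>9\cdot10^{-7}$ such that, for arbitrary real losses and all $m$ and $k$, a Las Vegas algorithm solves OAD(k,n) in expected time $O(mnk^{1-\varepsilon})$. For fixed $m$, expected time $O(nk^{0.999})$ suffices.*

## 4 Applications in Agnostic Learning

We begin with classification on the real line.

> Given a sorted sample of $n$ points, each belonging to one of $m$ classes, partition the line into at most $k$ intervals and assign a class to each, so that as few points as possible are misclassified.

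Combine points at the same position into one array element $a$. Let $\ell(t,a)$ be the number of its points whose class is not $t$. Then $\Phi\le n$, and Theorem 6 gives

**Corollary 11.** *The minimum number of misclassifications can be computed for all $k$ in total time $O(m^\omega n\log^2n\log\log n)$. An optimal hypothesis for any chosen $k$ is then available in time $O(mn\log n)$.*

For a fixed number of classes, one can therefore minimize the training error plus an arbitrary given penalty on $k$ in near-linear time. Model selection rules of this kind are studied for two classes in [16].

Our second application is the fitting problem PCF(k,n) of [7]. Here a sorted sample with numerical labels is to be approximated by a function with at most $k$ constant pieces, whose values come from a given set $T$. Corollary 8 of [7] gives time $O(|T|^2kn)$. If the labels and the elements of $T$ lie in $\{0,\dots,W\}$, with $W\ge1$, then $\Phi\le Wn$ for the linear loss and $\Phi\le W^2n$ for the quadratic loss. Theorems 6 and 10 yield

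**Corollary 12.** *For such integer data, the optimal losses of PCF(k,n) for all $k$ can be computed in time $\tilde O(|T|^\omega Wn)$ under the linear loss, and in time $\tilde O(|T|^\omega W^2n)$ under the quadratic loss. For real data and any loss evaluable in constant time, PCF(k,n) can be solved in expected time $O(|T|\,nk^{1-\varepsilon})$.*

The types may also be regarded as experts and the positions as trials. Then OAD asks for the best sequence of experts with at most $k-1$ shifts, which is the benchmark in [15]. Theorems 6, 8 and 10 apply to its computation without change.

## 5 A Barrier at Three Types

The linear-time algorithms for maximal subarrays accept arbitrary real numbers, whereas Theorem 6 depends on the size of the losses. We now show that a third type suffices to encode an arbitrary convolution in the small deviation from convexity that Lemma 1 permits. In this section, losses are not normalized.

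**Lemma 13.** *Let $b_0,\dots,b_L$ and $c_0,\dots,c_L$ lie in $[0,W]$, and put $B=4W+2$. In time $O(L)$, one can construct an instance with three types, $n=4(L+1)$ elements and losses in $[0,3B]$ with the following property. For $0\le\kappa\le2L$, the optimal loss with at most $\kappa+4$ blocks is*

$$(n-\kappa-3)B+\min_{i+j=\kappa}(b_i+c_j).$$

*If $W$ and both sequences are integral, so are the losses.*

*Proof.* Let $T=\{0,1,2\}$. We shall give each position $p$ a set $T_p$ of *allowed* types. We shall also give each gap between $p$ and $p+1$ a *gate* $s\to t$, where $s\ne t$, with a price $\gamma\in[0,W]$. For this gap, set $\pi_p(s)=0$ and $\pi_p(t)=B-\gamma$, and let $\pi_p$ be $B/2$ on the remaining type. Put $\pi_0=\pi_n=0$, and define

$$\ell_p(t)=B+\pi_p(t)-\pi_{p-1}(t)+B\cdot[t\notin T_p].$$

These losses lie in $[0,3B]$. For every word $x$,

$$\ell(x)=nB-\sum_{p=1}^{n-1}\big(\pi_p(x_{p+1})-\pi_p(x_p)\big)+B\cdot|\{p:x_p\notin T_p\}|.$$

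Thus a switch through a gate of price $\gamma$ saves $B-\gamma$, and any other switch saves at most $B/2$.

Call a word *regular* if it uses only allowed types and switches only through gates. A regular word with exactly $\sigma$ switches has loss $(n-\sigma)B$ plus the prices of its gates. Every other word with at most $\sigma$ switches has loss at least $(n-\sigma)B+B/2$.

The first half of the array has positions $e_0,e_0',\dots,e_L,e_L'$, in this order. Let $\tau_i=1$ for even $i$, and $\tau_i=2$ for odd $i$.

- At $e_i$ and $e_i'$, the allowed types are $0$ and $\tau_i$. The exceptions are $e_0$, which allows only 1, and $e_L'$, which allows only 0.
- Between $e_i$ and $e_i'$, the gate is $\tau_i\to0$, with price $b_i$.
- Between $e_i'$ and $e_{i+1}$, the gate is $\tau_i\to\tau_{i+1}$, with price 0.

On this half, a regular word must follow $\tau_0,\tau_1,\dots$ until it takes one of the gates to type 0. It then keeps type 0. If it takes the gate with index $i$, it makes $i+1$ switches and pays $b_i$. Every $i\in\{0,\dots,L\}$ is possible.

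Build the second half in the same way from $c$, and join the halves by a gate $0\to1$ of price 0. Regular words now correspond to pairs $(i,j)$. Such a word has $i+j+3$ switches and total price $b_i+c_j\le2W<B/2$. Taking $\sigma=\kappa+3$ proves the claim. ∎

Real sequences can be shifted into a range $[0,W]$, and further types can be added as copies of type 0. Lemma 13, together with Lemma 9 for $k=n$, therefore gives

**Theorem 14.** *Fix $m\ge3$ and $1<\rho<2$. For real losses, the optimal losses of OAD(k,n) for all $k$ can be computed in time $O(n^\rho)$ if and only if real $(\min,+)$-convolutions of length $n$ can be computed in time $O(n^\rho)$. The same equivalence holds for expected time.*

Lemma 13 also preserves the range of integer inputs up to a constant factor. For three types and losses in $\{0,\dots,W\}$, Theorem 6 takes time $\tilde O(Wn)$. Replacing this by $\tilde O(W^{1-\delta}n)$ for some $\delta>0$ would give the same bound for the $(\min,+)$-convolution of arbitrary sequences with entries in $\{0,\dots,W\}$.

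## References

1. Alok Aggarwal, Baruch Schieber, Takeshi Tokuyama. *Finding a Minimum-Weight k-Link Path in Graphs with the Concave Monge Property and Applications.* Discrete & Computational Geometry, 12, 1994.
2. Josh Alman, Virginia Vassilevska Williams. *Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs.* arXiv:2610.06783, 2026.
3. Noga Alon, Zvi Galil, Oded Margalit. *On the Exponent of the All Pairs Shortest Path Problem.* Journal of Computer and System Sciences, 54, 1997.
4. Peter Auer, Robert C. Holte, Wolfgang Maass. *Theory and Applications of Agnostic PAC-Learning with Small Decision Trees.* Proceedings of ICML, 1995.
5. MohammadHossein Bateni, MohammadTaghi Hajiaghayi, Saeed Seddighin, Cliff Stein. *Fast Algorithms for Knapsack via Convolution and Prediction.* Proceedings of STOC, 2018.
6. Fredrik Bengtsson, Jingsen Chen. *Computing Maximum-Scoring Segments Optimally.* Research report, Luleå University of Technology, 2007.
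7. Andreas Birkendorf. *On Fast and Simple Algorithms for Finding Maximal Subarrays and Applications in Learning Theory.* Proceedings of EuroCOLT, 1997.
8. David Bremner, Timothy M. Chan, Erik D. Demaine, Jeff Erickson, Ferran Hurtado, John Iacono, Stefan Langerman, Mihai Pătraşcu, Perouz Taslakian. *Necklaces, Convolutions, and X+Y.* Algorithmica, 69, 2014.
9. Karl Bringmann, Alejandro Cassis. *Faster 0-1-Knapsack via Near-Convex Min-Plus-Convolution.* Proceedings of ESA, 2023. arXiv:2305.01593.
10. Peter Bürgisser, Michael Clausen, M. Amin Shokrollahi. *Algebraic Complexity Theory.* Springer, 1997, Chapter 15.
11. David G. Cantor, Erich Kaltofen. *On Fast Multiplication of Polynomials over Arbitrary Algebras.* Acta Informatica, 28, 1991.
12. Shucheng Chi, Ran Duan, Tianle Xie, Tianyi Zhang. *Faster Min-Plus Product for Monotone Instances.* Proceedings of STOC, 2022. arXiv:2204.04500.
13. Tapio Elomaa, Juho Rousu. *On the Computational Complexity of Optimal Multisplitting.* Fundamenta Informaticae, 47, 2001.
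14. Paweł Gawrychowski, Patrick K. Nicholson. *Encodings of Range Maximum-Sum Segment Queries and Applications.* Proceedings of CPM, 2015. arXiv:1410.2847.
15. Mark Herbster, Manfred K. Warmuth. *Tracking the Best Expert.* Machine Learning, 32, 1998.
16. Michael Kearns, Yishay Mansour, Andrew Y. Ng, Dana Ron. *An Experimental and Theoretical Comparison of Model Selection Methods.* Proceedings of COLT, 1995.
17. OpenAI. *An Upper Bound of 9/4 for the Matrix Multiplication Exponent.* Preprint, github.com/openai/math, 2026.
18. Michalis K. Titsias, Christopher Yau, Christopher C. Holmes. *Statistical Inference in Hidden Markov Models using k-segment Constraints.* arXiv:1311.1189, 2013.
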